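# Sharp smoothness requirements for index reduction in the optimal control of unstructured differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimality conditions for unstructured differential-algebraic equations are obtained from a derivative array, although admissible controls need not be differentiable. We determine how smooth the equation must be for its solutions to obey the hidden constraints of the array. Let $r\ge1$ bound the nullity of the Jacobian with respect to the derivatives and the undifferentiated unknowns. If the equation is of class $C^{\mu+r-1}$, then every Carathéodory solution satisfies the hidden constraints of level $\mu$ almost everywhere. No constant rank condition is needed. This is sharp. For all $\mu\ge1$, $r\ge4$ and $0<\alpha<1$, we construct arbitrarily small $C^{\mu+r-2,\alpha}$ perturbations of a linear-quadratic problem that keep its strangeness index $\mu$, its reduced system and its optimality system. Nevertheless, their unique minimizer among classical solutions violates the hidden constraints, and the unique solution of the optimality system is not a local minimizer.

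**Keywords** Nonlinear differential-algebraic equation · Optimal control · Derivative array · Hidden constraint · Strangeness index · Morse–Sard theorem · Whitney extension

## 1 Introduction

This paper concerns problems of the form

$$\mathcal J(x,w)=\int_{\underline t}^{\bar t}\mathcal K(t,x(t),w(t))\,dt=\min! \tag{1}$$

constrained by a differential-algebraic equation (DAE)

$$F(t,x,w,\dot x)=0 \tag{2}$$

on $\mathbb I=[\underline t,\bar t]$ and by an initial condition for $x$. The function $F$ maps an open subset of $\mathbb R\times\mathbb R^n\times\mathbb R^\kappa\times\mathbb R^n$ into $\mathbb R^m$. The vector $w$ collects the unknowns that are not required to be differentiable. These are the controls and possibly some algebraic states.

Necessary optimality conditions for semi-explicit systems of index at most three are given in [5, 7, 21]. Kunkel and Mehrmann [11] treat unstructured systems of arbitrary index. They differentiate (2) formally $\mu$ times, extract the hidden constraints from the resulting derivative array [3], and derive optimality conditions for the reduced system. Their rank conditions are imposed only on the solution set of the derivative array.

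The controls in [11] are merely continuous, or piecewise continuous. The passage from (2) to the reduced system, however, is justified for sufficiently differentiable solutions, see [11, Theorem 4] and the recent survey [13, Theorem 2.2]. Accordingly, it is assumed in [11, (54)] that the candidate minimizer can be lifted to a path in the solution set of the derivative array. This raises the question whether a minimizer can violate the hidden constraints.

Known reductions that cover solutions of low regularity require structure at the intermediate stages. The geometric reduction [4, 20], used for optimal control in [19], needs each intermediate constraint set to be a manifold. The projector based analysis [12] needs constant ranks along a matrix sequence, see [6] for a comparison of these frameworks. No such conditions are imposed in [11].

We answer the question with a sharp bound on the smoothness of $F$. Let $\mu,r\ge1$ be integers.

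- If $F\in C^{\mu+r-1}$ and $\dim\operatorname{kernel}[F_w\ F_{\dot x}]\le r$, then every solution with absolutely continuous $x$ and measurable $w$ satisfies the hidden constraints of level $\mu$ almost everywhere. The bound on the kernel can be replaced by Hölder continuity of $w$ and $\dot x$ with exponent $1/r$ (Theorem 9). If the reduced system is globally valid, it therefore has the same minimizers as (2).
- For $r\ge4$ this fails in every class $C^{\mu+r-2,\alpha}$, $\alpha<1$, even under the rank hypotheses of [11]. The counterexample is an arbitrarily small perturbation of a linear DAE with constant coefficients. It changes neither the solution set of the derivative array nor the Jacobians on this set, but it changes the minimizer (Theorem 14).

Thus the necessary smoothness cannot be bounded in terms of the index. Already for strangeness index one and six states, it grows linearly with the number of controls. This does not contradict [11]. It shows that the lifting assumption made there cannot be omitted below the threshold.

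Several tools come from the theory of critical values. The positive result uses the decomposition of Morse [15] that underlies Sard's theorem [22], in a form with parameters close to that of Moreira [14]. Related first order formulas along curves are proved for definable data in [2]. The counterexample starts from Whitney's function that is not constant on an arc of critical points [25], in the version for fractal arcs due to Norton [16]. What is added here is the passage to derivative arrays of any level, with only one further derivative per level, and an extension that the derivative array cannot detect at any point. We are not aware of an earlier version of either main result.

Section 2 fixes the terminology. Section 3 proves the positive result, and Sect. 4 constructs the counterexample. Conclusions follow in Sect. 5.

## 2 Preliminaries

### 2.1 Notation

Subscripts such as in $F_w$ denote partial Jacobians, $|\cdot|$ is the Euclidean norm, and $\partial^j$ stands for any partial derivative of order $j$. The norm of $C^{k,\alpha}$ consists of the supremum norms of the derivatives up to order $k$ and the $\alpha$-Hölder seminorms of those of order $k$. A function is *$k$-flat* at a point if it vanishes there together with its derivatives up to order $k$. The letter $C$ denotes constants that may change from line to line. Null sets are sets of outer Lebesgue measure zero.

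### 2.2 DAE theory

**Definition 1** A pair $z=(x,w)$ is a *solution* of (2) if $x$ is absolutely continuous, $w$ is measurable, and (2) holds almost everywhere. It is *classical* if $x\in C^1$, $w\in C^0$, and (2) holds everywhere. A classical solution is *$\beta$-Hölder* if $\dot x$ and $w$ are Hölder continuous with exponent $\beta$.

The space $C^1\times C^0$ is the one used in [11, Sect. 3.2]. Local minimality among classical solutions refers to its norm.

For $F\in C^\ell$, the *derivative array* $F_\ell(t,z,\dot z,\dots,z^{(\ell+1)})$ consists of $F$ and its formal time derivatives up to order $\ell$. Its zero set is denoted by $\mathbb L_\ell$. Every argument of $F_\ell$ is given by a time $t$ and the derivatives at $s=0$ of a polynomial curve $(\tilde x(s),\tilde w(s))$. By Taylor's theorem, it lies in $\mathbb L_\ell$ if and only if

$$F(t+s,\tilde x(s),\tilde w(s),\tilde x'(s))=o(s^\ell)\qquad(s\to0). \tag{3}$$

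Let $\mathbb M_\ell$ be the projection of $\mathbb L_\ell$ onto the variables $(t,x,w,\dot x)$. A solution satisfies the *hidden constraints of level $\mu$* at time $t$ if

$$(t,x(t),w(t),\dot x(t))\in\mathbb M_\mu. \tag{4}$$

The following is the case of [11, Hypothesis 3] without redundant equations.

**Hypothesis 2** We have $F\in C^{\mu+1}$ and $\mathbb L_\mu\neq\emptyset$, and there are integers $a,d$ with $a+d=m$ such that the following holds at every point of $\mathbb L_\mu$.

1. The Jacobian $F_{\mu;z,\dot z,\dots,z^{(\mu+1)}}$ has full row rank.
2. The left null space of $F_{\mu;\dot z,\dots,z^{(\mu+1)}}$ has dimension $a$.
3. If the columns of $Z_2$ span this space and those of $T_2$ span the kernel of $Z_2^TF_{\mu;z}$, then $\operatorname{rank}F_{\dot z}T_2=d$.

The least such $\mu$ is the *strangeness index*. For sufficiently smooth $F$, the hypothesis locally yields a *reduced system*

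$$\hat F(t,x,w,\dot x)=0. \tag{5}$$

It consists of $d$ combinations of the original equations and of $a$ algebraic equations that describe the projection of $\mathbb L_\mu$ onto $(t,z)$. To return from (5) to (2), one also assumes the hypothesis with $\mu+1$ in place of $\mu$, see [9, 10]. These constructions are local, so we name the global situation separately.

**Definition 3** A reduced system (5) is *global* if $\hat F$ is continuous on the whole domain of $F$, $\hat F$ vanishes on $\mathbb M_\mu$, and every solution of (5) solves (2).

### 2.3 Whitney decompositions

We use the following standard facts, which go back to [24], see [23, Chap. VI, Sects. 1 and 2].

**Lemma 4** *Let $\Gamma\subset\mathbb R^N$ be compact and nonempty, and let $\delta(X)=\operatorname{dist}(X,\Gamma)$. On $\mathbb R^N\setminus\Gamma$ there are a smooth function $\rho$ and a locally finite smooth partition of unity $(\varphi_\iota)$ with*

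$$C^{-1}\delta\le\rho\le C\delta,\qquad|\partial^j\rho|\le C\delta^{1-j},\qquad|\partial^j\varphi_\iota|\le C\delta^{-j}.$$

*Each $X\notin\Gamma$ lies in at most $C$ of the supports, and these have diameter at most $C\delta(X)$. The constants depend only on $N$ and $j$.*

## 3 Hidden constraints along nonsmooth solutions

In Sects. 3.1 and 3.2, we fix an integer $r\ge1$, an absolutely continuous $x$ and a measurable $w$ such that

$$\kappa\le r\qquad\text{or}\qquad w\text{ is Hölder continuous with exponent }1/r. \tag{6}$$

We write $\xi=(t,x)$ and $X=(\xi,w)\in\mathbb R^N$, $N=1+n+\kappa$, and $X(t)=(t,x(t),w(t))$. The case $\kappa=0$ is allowed.

### 3.1 A single differentiation

We begin with the version of Morse's decomposition that we need, compare [14, 15].

**Lemma 5** *Let $U\subseteq\mathbb R^N$ be open, let $k\ge0$, and let a vector valued function $h\in C^k(U)$ vanish on $S\subseteq U$. Then $S$ is a countable union of pieces, each with the following property. There are a compact set $K\subset U$ and a constant $C$ such that any two points $X$ and $X+\Delta X$ of the piece are joined by a $C^1$ path $\pi:[0,1]\to K$ with $\xi$-component $\theta\mapsto\xi+\theta\Delta\xi$ and*

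$$|\pi'|\le C|\Delta X|,\qquad\max|h\circ\pi|\le C|\Delta\xi|+o(|\Delta X|^k). \tag{7}$$

*Here $o$ refers to $\Delta X\to0$ with $X$ fixed.*

*Proof* We use induction on $\kappa+k$. If $k=0$ or $\kappa=0$, cover $U$ by countably many closed balls contained in $U$ and take straight segments.

Let $k,\kappa\ge1$. On the part of $S$ where $h_w=0$, apply the induction hypothesis to $h_w\in C^{k-1}$. Along the resulting paths we have

$$|(h\circ\pi)'|\le C|\Delta\xi|+C|\Delta X|\bigl(C|\Delta\xi|+o(|\Delta X|^{k-1})\bigr).$$

Since $h(X)=0$, integration gives (7).

Near any other point of $S$, one equation of $h=0$ can be solved for one component of $w$. After reordering $w$, the set $S$ thus lies locally in the image of a $C^k$ map

$$\Phi(\xi,\hat w)=(\xi,\hat w,\phi(\xi,\hat w)),\qquad\hat w\in\mathbb R^{\kappa-1}. \tag{8}$$

Countably many such maps suffice. Apply the induction hypothesis to $h\circ\Phi$ and map the paths by $\Phi$. This preserves (7), because $\Phi$ does not decrease distances and has bounded derivative on compact sets. $\square$

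**Lemma 6** *Let $g\in C^r(U)$ be vector valued. For almost every $t$ with $X(t)\in U$ and $g(X(t))=0$, we have*

$$g_\xi(X(t))\,\dot\xi(t)\in\operatorname{range}g_w(X(t)). \tag{9}$$

*Proof* We discard the times at which $x$ is not differentiable and use induction on $\kappa$.

The zeros of $g$ with $g_w\ne0$ are covered by countably many maps (8) of class $C^r$. Condition (6) persists for $\hat w$. For almost all corresponding times, the induction hypothesis gives a vector $\hat q$ with $(g\circ\Phi)'(\dot\xi,\hat q)=0$. Since $\Phi'(\dot\xi,\hat q)$ has the form $(\dot\xi,q)$, this is (9).

It remains to show that the times with $g=0$, $g_w=0$ and $g_\xi\dot\xi\ne0$ form a null set. This also settles the case $\kappa=0$. Apply Lemma 5 with $h=g_w$ and $k=r-1$ to the corresponding points $X(t)$, and fix one piece. Integration along $\pi$ gives

$$0=g(X+\Delta X)-g(X)=g_\xi(X)\Delta\xi+o(|\Delta\xi|)+o(|\Delta X|^r).$$

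We have $\Delta\xi=\dot\xi(t)\Delta t+o(\Delta t)$ and $g_\xi\dot\xi\ne0$. Hence, at every point of the piece,

$$|\Delta t|=o(|\Delta w|^r)\qquad\text{as }\Delta X\to0\text{ within the piece}. \tag{10}$$

If $\kappa=0$, or if $w$ is Hölder continuous with exponent $1/r$, then (10) shows that every time of the piece is isolated. The piece is then countable.

Now let $1\le\kappa\le r$. By (10), we can subdivide the piece into countably many bounded sets on each of which $|\Delta t|\le|\Delta w|$ for all pairs of points. Let $\mathbb T$ be the set of times belonging to one of them. On $\mathbb T$, the convergence $\Delta w\to0$ implies $\Delta X\to0$.

Fix $\varepsilon>0$. Let $\mathbb T_\eta$ consist of those $t\in\mathbb T$ for which $|\Delta t|\le\varepsilon|\Delta w|^\kappa$ whenever $t+\Delta t\in\mathbb T$ and $|\Delta w|\le\eta$. By (10), these sets increase to $\mathbb T$ as $\eta\downarrow0$. For $\eta\le1$, cover $w(\mathbb T)$ by $C\eta^{-\kappa}$ cubes of diameter $\eta$. The times in $\mathbb T_\eta$ that belong to one cube lie in an interval of length $\varepsilon\eta^\kappa$. So $\mathbb T_\eta$ has outer measure at most $C\varepsilon$, with $C$ independent of $\eta$ and $\varepsilon$. Outer Lebesgue measure is continuous along increasing sequences of sets, and therefore $\mathbb T$ is null. $\square$

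The next lemma provides a single substitute for $\dot w$ that works for all constraints.

**Lemma 7** *There is a function $q:\mathbb I\to\mathbb R^\kappa$ such that $V=(1,\dot x,q)$ has the following property. For every open $U$ and every $g\in C^r(U,\mathbb R)$, we have $g'(X(t))V(t)=0$ for almost every $t$ with $X(t)\in U$ and $g(X(t))=0$.*

*Proof* For a countable family $\mathcal G\subset C^r(\mathbb R^N,\mathbb R)$, set

$$W_{\mathcal G}(t)=\operatorname{span}\{g'(X(t))\mid g\in\mathcal G,\ g(X(t))=0\}.$$

The dimension of this space is measurable in $t$ and at most $N$. The union of a maximizing sequence of families is a countable family $\mathcal G$ that maximizes $\int_{\mathbb I}\dim W_{\mathcal G}\,dt$.

Apply Lemma 6 to each of the countably many finite subfamilies of $\mathcal G$. For almost every $t$, we obtain $q(t)$ such that all elements of $W_{\mathcal G}(t)$ annihilate $V(t)$.

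Adding a function $g\in C^r(\mathbb R^N,\mathbb R)$ to $\mathcal G$ does not increase the integral. Hence $g'(X(t))\in W_{\mathcal G}(t)$ for almost every $t$ with $g(X(t))=0$. This proves the claim for $U=\mathbb R^N$. The general case follows by using countably many cutoff functions. $\square$

### 3.2 Quasilinear problems

We now repeat the differentiation. Equations of the form $A(X)\dot X=0$ are convenient for this purpose, because the form is preserved in each step.

**Lemma 8** *Let $\ell\ge0$ and let $A\in C^{\ell+r-1}(U)$ be a matrix function with $N$ columns. Suppose that $X(t)\in U$ and $A(X(t))V(t)=0$ for all $t$ in a set $\mathbb T\subseteq\mathbb I$. Then for almost every $t\in\mathbb T$ there is a polynomial curve $Y(s)$ with time component $t+s$ such that*

$$Y(0)=X(t),\qquad Y'(0)=V(t),\qquad A(Y(s))Y'(s)=o(s^\ell). \tag{11}$$

*Proof* We use induction on $\ell$. For $\ell=0$, take $Y(s)=X(t)+sV(t)$. Let $\ell\ge1$ and $k=\ell+r-1$, so that $k\ge\max\{\ell,r\}$.

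The first component of $V$ is one. Hence the first column of $A(X(t))$ is a combination of the others, and $A(X(t))$ has a nonsingular submatrix of maximal size that avoids this column. After splitting $\mathbb T$ into finitely many sets, we may assume that the position of this submatrix is fixed. We shrink $U$ to the open set on which it is nonsingular.

Partition $Y=(Y_1,Y_2)$, where $Y_1$ belongs to the columns of the submatrix and $Y_2$ contains the time. Multiplication from the left by a nonsingular $C^k$ matrix function does not affect (11). We may therefore assume that

$$A=\begin{bmatrix}I&-B\\0&H\end{bmatrix},\qquad B,H\in C^k,$$

where blocks may be empty. By maximality of the submatrix, $H(X(t))=0$ on $\mathbb T$.

Consider the system

$$Y_1'-B(Y)Y_2'=0,\qquad H_{ij}'(Y)\,Y'=0\quad\text{for all }i,j. \tag{12}$$

Its coefficients are of class $C^{k-1}$. By Lemma 7, the pair $(X(t),V(t))$ satisfies (12) for almost every $t\in\mathbb T$. For almost every such $t$, the induction hypothesis gives a polynomial curve $\tilde Y$ with the required time component and initial data whose residual in (12) is $o(s^{\ell-1})$. Integrating the second group of equations, we get $H(\tilde Y(s))=o(s^\ell)$.

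Now perform one Picard step,

$$Y_2=\tilde Y_2,\qquad Y_1(s)=\tilde Y_1(0)+\int_0^sB(\tilde Y(\theta))\tilde Y_2'(\theta)\,d\theta.$$

This keeps the initial data, and $Y-\tilde Y=o(s^\ell)$. Since $B$ and $H$ are locally Lipschitz,

$$Y_1'-B(Y)Y_2'=\bigl(B(\tilde Y)-B(Y)\bigr)Y_2'=o(s^\ell),\qquad H(Y)=o(s^\ell).$$

Finally, $Y\in C^{\ell+1}$, and (11) is preserved when $Y$ is replaced by its Taylor polynomial of degree $\ell+1$. $\square$

Let $F=E(t,x,w)\dot x-f(t,x,w)$ with $E,f\in C^{\mu+r-1}$. We apply Lemma 8 with $\ell=\mu$ to $A=[-f\ \ E\ \ 0]$ and compare with (3). It follows that every solution with property (6) satisfies (4) almost everywhere.

### 3.3 General nonlinear problems

Let $\mu\ge1$ and $F\in C^{\mu+r-1}$, and let $(x,w)$ solve (2). With $p=\dot x$, we obtain a solution of the quasilinear system

$$\dot x-p=0,\qquad F(t,x,w,p)=0, \tag{13}$$

whose undifferentiated unknown is $(w,p)$.

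Suppose first that $(w,p)$ has property (6). This is the case if $n+\kappa\le r$ or if the solution is $1/r$-Hölder. For almost every $t$, Lemma 8 gives polynomials $\tilde x,\tilde w,\tilde p$ whose residual in (13) is $o(s^\mu)$. As $F$ is locally Lipschitz, (3) holds with $\ell=\mu$, and (4) follows.

Suppose next that $n+\kappa>r$ and that $\dim\operatorname{kernel}[F_w\ F_{\dot x}]\le r$ almost everywhere along the solution. Near each such point, we can solve $n+\kappa-r$ of the equations $F=0$ in the form

$$(w,p)=(\Phi_1,\Phi_2)(t,x,\hat w).$$

Here $\hat w$ consists of $r$ components of $(w,p)$, and $\Phi_1,\Phi_2\in C^{\mu+r-1}$. Countably many of these neighborhoods suffice. For each of them, apply Lemma 8 on the corresponding set of times to the curve $(t,x(t),\hat w(t))$ and the system

$$\dot x-\Phi_2=0,\qquad F(t,x,\Phi_1,\Phi_2)=0.$$

Given the resulting curve $Y$, let $\tilde x$ be its $x$-component and let $\tilde w$ be the Taylor polynomial of $\Phi_1\circ Y$ of degree $\mu$. Then (3) holds again with $\ell=\mu$.

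Together with Sect. 3.2, this proves our first main result.

**Theorem 9** *Let $\mu,r\ge1$ be integers, let $F\in C^{\mu+r-1}$, and let $(x,w)$ be a solution of (2). Assume one of the following conditions.*

(a) *We have $\dim\operatorname{kernel}[F_w\ F_{\dot x}]\le r$ almost everywhere along the solution.*

(b) *The function $F$ is affine in $\dot x$, and $\kappa\le r$.*

(c) *The solution is $1/r$-Hölder.*

*Then the hidden constraints (4) of level $\mu$ hold for almost every $t\in\mathbb I$.*

Condition (a) always holds with $r=n+\kappa$. For $F\in C^\infty$, the theorem therefore applies to all solutions and all levels.

**Corollary 10** *Let $\mu,r\ge1$ and $F\in C^{\mu+r-1}$, and let $\dim\operatorname{kernel}[F_w\ F_{\dot x}]\le r$ on the zero set of $F$. If (5) is a global reduced system, then (2) and (5) have the same solutions and the same classical solutions. In both classes they have the same local and global minimizers, for any cost functional, boundary conditions and control constraints.*

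*Proof* By Theorem 9, every solution of (2) satisfies (5) almost everywhere. The converse is part of Definition 3. For $x\in C^1$ and $w\in C^0$, the equations extend to all $t$ by continuity. $\square$

*Remark 11* The exceptional set in Theorem 9 cannot be removed, even for polynomial $F$. The solution $w=t^{1/3}$ of $w^3=t$ violates (4) with $\mu=1$ at $t=0$. In particular, the theorem does not provide a continuous path in $\mathbb L_\mu$. Corollary 10 does not need one.

## 4 Failure of index reduction below the threshold

We construct a function $G(t,w)$ that follows the $\mu$-fold integral of a rough curve. Along the curve, its derivatives will be those of polynomials in $t$ of degree less than $\mu$. A Whitney extension would achieve this much, but it would in general create new points of $\mathbb L_\mu$ near the curve and destroy Hypothesis 2. We avoid this by using three extensions such that, near any point off the curve, at least one of them is such a polynomial.

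### 4.1 A rough curve

Curves of the following kind are generalized von Koch curves, see Assouad [1]. We include a construction because we also need positivity of the components.

**Lemma 12** *Let $\kappa\ge2$. For a dense set of $D\in(1,\kappa)$ there are $c\in(0,1)$ and $\omega:[0,1]\to\mathbb R^\kappa$ with $\omega(0)=0$ such that*

$$c|t-s|^{1/D}\le|\omega(t)-\omega(s)|\le c^{-1}|t-s|^{1/D},\qquad\omega_i(t)\ge ct^{1/D} \tag{14}$$

*for all $s,t\in[0,1]$ and $i=1,\dots,\kappa$.*

*Proof* Let $\eta=1/(2\sqrt\kappa)$ and consider the double cone

$$\Sigma=\{\zeta\in\mathbb R^\kappa\mid|(\zeta_2,\dots,\zeta_\kappa)|\le\eta\min\{\zeta_1,1-\zeta_1\}\}.$$

Its interior contains a box $Q=[\frac13,\frac23]\times[0,\eta']^{\kappa-1}$ with $\eta'>0$.

For a large integer $b$, we build a self-avoiding path from $0$ to $e_1$ in the lattice $b^{-1}\mathbb Z^\kappa$. It follows the first axis except for excursions inside $Q$. An excursion starts on the axis and follows an initial part of a path that visits each lattice point of a slice $\zeta_1=\text{const}$ of $Q$ once. It then moves to the next slice, returns to the axis along the translated path, and takes one step along the axis. An excursion with $j$ outward steps adds $2j$ edges.

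In this way we can realize every number $L\equiv b\pmod 2$ of edges between $b$ and a fixed positive multiple of $b^\kappa$. Given $D_0\in(1,\kappa)$, choose $L$ with $|L-b^{D_0}|\le2$. Then $D=\log L/\log b$ tends to $D_0$ as $b\to\infty$.

Let $S_\nu$ be a similarity of ratio $1/b$ that maps $0$ and $e_1$ to the initial and final points of the $\nu$th edge. For large $b$, we have $S_\nu\Sigma\subseteq\Sigma$. This is immediate for edges on the axis, and the other edges lie in $Q$. By the contraction principle, there is a continuous curve $\omega$ in $\Sigma$ from $0$ to $e_1$ with

$$\omega\Bigl(\frac{\nu-1+t}{L}\Bigr)=S_\nu\omega(t),\qquad\nu=1,\dots,L,\quad t\in[0,1].$$

If $|t-s|\le L^{-j}$, then $|\omega(t)-\omega(s)|\le2b^{-j}$. This gives the upper bound in (14).

Each set $S_\nu\Sigma$ lies within distance $1/(4b)$ of its edge. Hence $|\omega(t)|\ge1/(2b)$ for $t\ge1/L$. Self-similarity and the same argument at the other end give

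$$|\omega(t)|\ge\frac{t^{1/D}}{2b},\qquad|\omega(t)-e_1|\ge\frac{(1-t)^{1/D}}{2b}. \tag{15}$$

For the lower bound in (14), we may rescale until $s$ and $t$ do not lie in a common interval $[(\nu-1)/L,\nu/L]$. If their intervals are not adjacent, then $|\omega(t)-\omega(s)|\ge1/(2b)$. If they are adjacent, let $\zeta$ be the common vertex of the two edges. The vectors $\omega(s)-\zeta$ and $\omega(t)-\zeta$ enclose an angle of at least $\pi/2-2\arctan\eta>0$. So $|\omega(t)-\omega(s)|$ is at least a fixed multiple of the longer of them, and (15) gives the bound.

Finally, rotate $e_1$ to $(1,\dots,1)/\sqrt\kappa$. Every coordinate of the image of $\zeta\in\Sigma$ is at least $\eta\zeta_1\ge\eta|\zeta|/2$. This yields the last inequality in (14). $\square$

### 4.2 Three coordinated extensions

Let $\kappa\ge3$, and let $\omega$ with $\omega(0)=0$ satisfy (14) for some $D>1$. For $T\in(0,1]$, set

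$$\gamma(s)=(s,\omega(s)),\qquad\Gamma=\gamma([0,T]),\qquad P_s(t)=\int_0^s\frac{(t-\theta)^{\mu-1}}{(\mu-1)!}\,(\omega_1,\omega_2,\omega_3)(\theta)\,d\theta.$$

Then $P_s$ is an $\mathbb R^3$-valued polynomial of degree less than $\mu$, and $t\mapsto P_t(t)$ is the $\mu$-fold integral of $(\omega_1,\omega_2,\omega_3)$. In this section we write $X=(t,w)\in\mathbb R^{1+\kappa}$ and regard $P_s$ as a function of $X$.

**Lemma 13** *Let $k\ge\mu\ge1$ be integers, and let $\alpha\in(0,1)$ satisfy $k+\alpha<\sigma$, where $\sigma=D+\mu-1$. For every $T\in(0,1]$ there is $G\in C^{k,\alpha}(\mathbb R^{1+\kappa},\mathbb R^3)$ with the following properties.*

1. *At $\gamma(s)$, $0\le s\le T$, the function $G-P_s$ is $k$-flat.*
2. *Every point outside $\Gamma$ has a neighborhood on which at least one component of $G$ is a polynomial in $t$ alone of degree less than $\mu$.*
3. *For every $X\in\operatorname{supp}G\setminus\{0\}$ there is $s\in(0,T]$ with $|X-\gamma(s)|\le\frac c2s^{1/D}$.*
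4. *We have $\|G\|_{C^{k,\alpha}}\to0$ as $T\to0$.*

The proof uses shifted coverings, a device familiar from Kolmogorov's superposition theorem, see [17]. For a related construction of a map that is rank deficient everywhere but has a large image, see Kaufman [8].

*Proof* All constants below are independent of $T$. Take $\delta$, $\rho$ and $\varphi_\iota$ from Lemma 4. For a given $X\notin\Gamma$, let $\gamma(s_*)$ be a nearest point of $\Gamma$. The number $s_*$ is kept fixed when derivatives at $X$ are taken.

*Construction.* Choose $s_\iota\in[0,T]$ such that $\gamma(s_\iota)$ is a point of $\Gamma$ nearest to some point of $\operatorname{supp}\varphi_\iota$. Outside $\Gamma$, define

$$\tau=\sum_\iota s_\iota\varphi_\iota\in[0,T],\qquad\lambda=-D\log_4\rho.$$

If $X\in\operatorname{supp}\varphi_\iota$, then $|\gamma(s_\iota)-\gamma(s_*)|\le C\delta$, and (14) gives $|s_\iota-s_*|\le C\delta^D$. Hence, at $X$,

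$$|\partial^j(\tau-s_*)|\le C\delta^{D-j}\quad(j\ge0),\qquad|\partial^j\lambda|\le C\delta^{-j}\quad(j\ge1). \tag{16}$$

Fix $\psi\in C^\infty(\mathbb R,[0,1])$ with support in $[-\frac1{20},1+\frac1{20}]$ and $\sum_{p\in\mathbb Z}\psi(\cdot-p)=1$. For each $i\in\{1,2,3\}$, the functions

$$\chi_{i,\nu,p}=\psi\bigl(\lambda-\nu-\tfrac i3\bigr)\,\psi\bigl(4^\nu\tau-p-\tfrac i3\bigr),\qquad\nu,p\in\mathbb Z,$$

form a locally finite partition of unity outside $\Gamma$. Each point lies in at most four of their supports. On the support of $\chi_{i,\nu,p}$ we have

$$0\le\lambda-\nu\le3,\qquad0\le4^\nu\tau-p\le3. \tag{17}$$

So $4^{-\nu}$ is comparable to $\delta^D$ there, and (16) implies $|\partial^j\chi_{i,\nu,p}|\le C\delta^{-j}$.

With a positive integer $M$ to be chosen, put $s_{\nu,p}=\max\{0,(p-M)4^{-\nu}\}$. Define

$$G_i=\sum_{\nu,p}\chi_{i,\nu,p}\,(P_{s_{\nu,p}})_i\quad\text{outside }\Gamma,\qquad G(\gamma(s))=P_s(s). \tag{18}$$

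The sum extends over the indices with $\chi_{i,\nu,p}\not\equiv0$. For these, (17) gives $s_{\nu,p}\in[0,T]$.

*Property 3.* This is trivial on $\Gamma$. Since $P_0=0$, a point $X\in\operatorname{supp}G\setminus\Gamma$ lies in the support of some $\chi_{i,\nu,p}$ with $p>M$. By (17), we have $\tau\ge M4^{-\nu}\ge M\rho^D$ at $X$. Then (16) gives $s_*\ge(M/C-C)\delta^D$ with $C$ independent of $M$. We fix $M$ so large that $s_*\ge(2\delta/c)^D$. This proves property 3.

In particular, the supports for all $T$ lie in the interior of one bounded ball. The estimates below are made in this ball.

*Property 2.* Let $\mathbb S_i=\frac i3+\mathbb Z+[-\frac1{20},\frac1{20}]$. Near a number outside $\mathbb S_i$, one of the functions $\psi(\cdot-p-\frac i3)$ equals one and the others vanish.

The sets $\mathbb S_1,\mathbb S_2,\mathbb S_3$ are disjoint. For $X\notin\Gamma$, there are thus two indices $i\ne i'$ with $\lambda(X)\notin\mathbb S_i\cup\mathbb S_{i'}$. Near $X$, only the scale $\nu=\lfloor\lambda(X)-i/3\rfloor$ contributes to $G_i$, and only $\nu'=\lfloor\lambda(X)-i'/3\rfloor$ contributes to $G_{i'}$. We may assume that $\nu'\in\{\nu,\nu+1\}$.

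Suppose that $4^\nu\tau(X)\in\mathbb S_i$. Since $4i/3\equiv i/3\pmod1$, the number $4^{\nu'}\tau(X)$ is within $\frac4{20}$ of $\frac i3+\mathbb Z$. As $\frac4{20}+\frac1{20}<\frac13$, it does not belong to $\mathbb S_{i'}$. In all cases, therefore, one of the two sums in (18) reduces near $X$ to a single term with weight one.

*Smoothness and property 1.* Let $R$ be bounded, $|t-s|\le R$ and $|s'-s|\le CR^D$. Differentiating the integral over $[s,s']$ that represents $P_{s'}-P_s$ gives

$$|\partial^j(P_{s'}-P_s)(t)|\le CR^{\sigma-j}. \tag{19}$$

For $j\ge\mu$, the left side is zero.

By (16) and (17), the terms of (18) that contribute at $X$ satisfy $|s_{\nu,p}-s_*|\le C\delta^D$. We subtract $P_{s_*}$ under the sum and use the product rule and (19) with $R=\delta$. This gives

$$|\partial^j(G-P_{s_*})(X)|\le C\delta(X)^{\sigma-j},\qquad j\le k+1. \tag{20}$$

Now let $s\in[0,T]$ be arbitrary and $R=|X-\gamma(s)|$. Then $\delta\le R$ and $|s_*-s|\le CR^D$. Thus (19) and (20) yield

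$$|\partial^jG(X)-\partial^jP_s(X)|\le C|X-\gamma(s)|^{\sigma-j},\qquad j\le k. \tag{21}$$

Extend $\partial^jG$ to $\Gamma$ by the value $\partial^jP_{s'}(\gamma(s'))$ at $\gamma(s')$. By (19), inequality (21) then also holds for $X\in\Gamma$. Since $\sigma>k$, the extended functions are continuous for $j\le k$. For $j<k$, the exponent in (21) exceeds one, so they are differentiable at $\gamma(s)$ with the same gradient as $\partial^jP_s$. Hence $G\in C^k$, and property 1 holds.

*Property 4.* On $\operatorname{supp}G$ we have $\delta\le T^{1/D}$ and $|\partial^jP_{s_*}|\le CT$. So (20) gives $\|G\|_{C^k}\to0$. Since $k\ge\mu$, it also gives, outside $\Gamma$,

$$|\partial^kG|\le\varepsilon_T\delta^\alpha,\qquad|\partial^{k+1}G|\le\varepsilon_T\delta^{\alpha-1},\qquad\varepsilon_T=CT^{(\sigma-k-\alpha)/D}.$$

The first bound remains true on $\Gamma$. We use it for pairs of points with $|X-X'|\ge\delta(X)/2$. For the other pairs, we integrate the second bound along the segment. In both cases,

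$$|\partial^kG(X)-\partial^kG(X')|\le C\varepsilon_T|X-X'|^\alpha.\qquad\square$$

### 4.3 An optimal control example

Let $\mathbb I=[0,1]$, $\mu\ge1$ and $l\ge0$. The states are $y=(y_0,\dots,y_\mu)$ with $y_j\in\mathbb R^3$, and the control is $u\in\mathbb R^l$. We set

$$x=(y_0,\dots,y_{\mu-1}),\qquad w=(y_\mu,u),\qquad\kappa=l+3.$$

With $e=(1,1,1)$, consider the problem

$$\mathcal J(x,w)=\int_0^1\bigl(|y_\mu-e|^2+|u|^2\bigr)\,dt=\min! \tag{22}$$

subject to

$$\begin{aligned}
\text{(a)}\quad&\dot y_j=y_{j+1},\quad y_j(0)=0,\qquad j=0,\dots,\mu-1,\\
\text{(b)}\quad&0=y_0-G(t,y_\mu,u).
\end{aligned} \tag{23}$$

For $G=0$, the derivative array of any level $\ell$ has full row rank, since it is triangular in the variables $y_j^{(i)}$ with $i\le\ell$. The constraints that it imposes on $z$ are exactly $y_0=\dots=y_{\min\{\ell,\mu\}}=0$.

For $\ell\ge\mu$, Hypothesis 2 therefore holds with $a=3(\mu+1)$ and $d=0$. For $\ell<\mu$, it fails at every point, because $m-a=3(\mu-\ell)$ and $\operatorname{rank}F_{\dot z}T_2=3(\mu-\ell-1)$. Thus the strangeness index is $\mu$, and the reduced system is

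$$y=0. \tag{24}$$

On (24), the cost is $3+\int_0^1|u|^2dt$, with unique minimizer $z=0$. The optimality system [11, (76)] consists of $y=0$, $2u=0$ and an explicit formula for the multiplier. Its only solution has $z=0$.

**Theorem 14** *Let $k\ge\mu\ge1$ and $\kappa=l+3\ge3$ be integers, and let $\alpha,\beta\in(0,1)$ satisfy*

$$k+\alpha<\mu-1+\min\{\kappa,1/\beta\}. \tag{25}$$

*For every $\varepsilon>0$ there is a compactly supported $G$ with $\|G\|_{C^{k,\alpha}}<\varepsilon$ such that the following holds.*

1. *For $\mu\le\ell\le k$, the set $\mathbb L_\ell$ of (23) is the same as for $G=0$, and $G$ is $k$-flat at all its points. If $k\ge\mu+2$, then (23) satisfies Hypothesis 2 with $\mu$ and with $\mu+1$, has strangeness index $\mu$, and has the global reduced system (24).*
2. *The initial value problem (23) has $\beta$-Hölder solutions $z_1,z_2,\dots$ that converge to $0$ in $C^1\times C^0$. Each $z_\nu$ violates (4) and (24) at every point of an interval $(t_\nu,1]$.*
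3. *Among the classical solutions of (23), $z_1$ is the unique global minimizer of (22), and $z=0$ is not a local minimizer.*

*Proof* By (25) and Lemma 12, there is a curve $\omega$ satisfying (14) with

$$k+\alpha-\mu+1<D<\min\{\kappa,1/\beta\}.$$

Put $K=10c^{-4}$ and $\omega^\nu=(K^\nu\omega_1,\omega_2,\dots,\omega_\kappa)$ for $\nu\ge1$. Each $\omega^\nu$ satisfies (14) with its own constant. Let $G^\nu$ be the function of Lemma 13 for $\omega^\nu$ and a length $T_\nu\in(0,1)$, and set

$$t_\nu=1-T_\nu,\qquad G(t,w)=\sum_{\nu\ge1}G^\nu(t-t_\nu,w).$$

Define $z_\nu$ by $w=0$ on $[0,t_\nu]$, by $w(t)=\omega^\nu(t-t_\nu)$ on $[t_\nu,1]$, and by (23a). Then

$$\mathcal J(z_\nu)=3-\int_0^{T_\nu}\bigl(2(\omega^\nu_1+\omega^\nu_2+\omega^\nu_3)-|\omega^\nu|^2\bigr)\,dt.$$

By (14), the integrand is positive for small $t>0$. We choose the $T_\nu$ successively so small that

- $\|G^\nu\|_{C^{k,\alpha}}<2^{-\nu}\varepsilon$, and $\operatorname{supp}G^\nu$ lies in the unit ball;
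- $|\omega^\nu|\le1/\nu$ on $[0,T_\nu]$;
- $\mathcal J(z_1)<\mathcal J(z_2)<\dots<3$.

Then $G$ has the required norm and compact support, and $z_\nu\to0$.

*Local form of $G$.* Let $\Omega=\{w\mid w_1,w_2,w_3>0\}$, and recall that $(w_1,w_2,w_3)=y_\mu$. By property 3 of Lemma 13, every nonzero point of $\operatorname{supp}G^\nu$ satisfies $\frac12\omega_i^\nu(s)\le w_i\le\frac32\omega_i^\nu(s)$, $i=1,2,3$, for some $s>0$. Its $w$-component therefore lies in

$$\Omega_\nu=\{w\in\Omega\mid\tfrac13c^2K^\nu\le w_1/w_2\le3c^{-2}K^\nu\}.$$

These sets are pairwise disjoint, closed in $\Omega$, and locally finite in $\Omega$. Near a point with $w\in\Omega$, at most one term of the series is thus nonzero. The arc

$$\Gamma_\nu=\{(t,\omega^\nu(t-t_\nu))\mid t_\nu<t\le1\}$$

lies in $\mathbb R\times\Omega_\nu$. Lemma 13 and $P_0=0$ now give three facts.

(A) If $w\notin\Omega$, then $G$ is $k$-flat at $(t,w)$.

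(B) If $w\in\Omega$ and $(t,w)$ lies on none of the $\Gamma_\nu$, then near $(t,w)$ some component of $G$ is a polynomial in $t$ of degree less than $\mu$.

(C) At a point of $\Gamma_\nu$ with time $t$, the function $G$ agrees up to order $k$ with a polynomial in time of degree less than $\mu$. Its value there is the component $y_0(t)$ of $z_\nu$.

*Part 1.* Represent a point of $\mathbb L_\ell$, $\mu\le\ell\le k$, by a polynomial curve as in (3). Equations (23) give

$$\tilde y_\mu(0)=\tilde y_0^{(\mu)}(0)=\frac{d^\mu}{ds^\mu}G(t+s,\tilde w(s))\Big|_{s=0}.$$

Suppose that $\tilde w(0)\in\Omega$. Then all three components on the left are positive, whereas at least one component on the right vanishes by (B) or (C). Hence $\tilde w(0)\notin\Omega$. By (A), $G$ is $k$-flat at the point, which therefore solves the derivative array for $G=0$.

Conversely, every solution of the derivative array for $G=0$ has $y_\mu=0$. By (A), it lies in $\mathbb L_\ell$.

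Let $k\ge\mu+2$. By flatness, the Jacobians of $F_\mu$ on $\mathbb L_\mu$ and of $F_{\mu+1}$ on $\mathbb L_{\mu+1}$ are the constant matrices of the linear system. So Hypothesis 2 holds at both levels. At each level $\ell<\mu$ it fails, because $\mathbb L_\ell$ contains the points at which $z$ and all its derivatives vanish, and the Jacobians there are again those of the linear system. Finally, (24) holds on $\mathbb M_\mu$, and its solutions solve (23) by (A). Thus it is a global reduced system.

*Part 2.* The function $z_\nu$ satisfies (23b) on $[0,t_\nu]$ by (A) and on $(t_\nu,1]$ by (C). It is $\beta$-Hölder since $1/D>\beta$. On $(t_\nu,1]$ it has $y_\mu\ne0$, so it violates (24) and hence (4).

*Part 3.* We determine all classical solutions. For such a solution, $y_0\in C^\mu$ and $y_0^{(\mu)}=y_\mu$. The set $\mathbb O=\{t\in\mathbb I\mid w(t)\in\Omega\}$ is open in $\mathbb I$.

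Case (B) cannot occur at a time in $\mathbb O$. Otherwise one component of $y_0$ would locally be a polynomial of degree less than $\mu$, and the corresponding component of $y_\mu$ would vanish. So $(t,w(t))\in\Gamma_\nu$ for all $t\in\mathbb O$, and $\nu$ is constant on each connected component of $\mathbb O$.

Such a component is open in $(t_\nu,1]$. It is also closed in $(t_\nu,1]$, because $w$ is continuous and $\omega^\nu(t-t_\nu)\in\Omega$ there. Hence $\mathbb O$ is either empty or equal to $(t_\nu,1]$ for one $\nu$. On the interval $\mathbb I\setminus\mathbb O$, fact (A) gives $y_0=0$ and thus $y=0$.

If $\mathbb O$ is empty, the cost is at least $3$. Otherwise the solution agrees with $z_\nu$ except possibly for the values of $u$ on $[0,t_\nu]$, and its cost is

$$\mathcal J(z_\nu)+\int_0^{t_\nu}|u|^2\,dt.$$

Therefore $z_1$ is the unique global minimizer. Since $z_\nu\to0$ and $\mathcal J(z_\nu)<3=\mathcal J(0)$, the solution $z=0$ is not a local minimizer. $\square$

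**Corollary 15** *Let $\mu\ge1$.*

1. *For $r\ge4$ and $\alpha\in(0,1)$, the class $C^{\mu+r-1}$ in Theorem 9 and Corollary 10 cannot be replaced by $C^{\mu+r-2,\alpha}$. This remains so if (a), (b) and (c) all hold and the equation has strangeness index $\mu$ and satisfies Hypothesis 2 with $\mu$ and $\mu+1$.*
2. *Let $\kappa\ge3$ and $\beta\in(0,1)$, and consider equations (2) that are affine in $\dot x$. The least integer $k\ge\mu$ such that all $\beta$-Hölder solutions of all such $C^k$ equations satisfy (4) almost everywhere is*
$$k=\mu-1+\min\{\kappa,\lceil1/\beta\rceil\}.$$

*Proof* For the first claim, apply Theorem 14 with $\kappa=r$, $\beta=1/r$ and $k=\mu+r-2\ge\mu+2$. In (23), the matrix $F_{\dot x}$ has full column rank, so that $\dim\operatorname{kernel}[F_w\ F_{\dot x}]\le\kappa$.

In the second claim, the stated value suffices by Theorem 9(b) and (c). The next smaller integer is at least $\mu$ and satisfies (25) for small $\alpha$. $\square$

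*Remark 16* Definition 1 of [11] asks that all states be continuously differentiable. To meet this requirement, substitute $\dot y_{\mu-1}$ for $y_\mu$ in (22) and (23b) and drop the last equation of (23a). The result is a fully implicit problem with state $x\in C^1$, control $u\in C^0$, and the same solutions and costs. The proof of part 1 still shows that the sets $\mathbb L_\ell$, $\mu\le\ell\le k$, are those for $G=0$ and that $G$ is $k$-flat on them. For $k\ge\mu+2$, Hypothesis 2 again holds with $\mu$ and $\mu+1$.

## 5 Conclusions

The hidden constraints of level $\mu$ hold almost everywhere along all solutions of a DAE of class $C^{\mu+r-1}$, where $r\ge1$ bounds the nullity of $[F_w\ F_{\dot x}]$. If the reduced system is global, index reduction then preserves the optimal control problem, also for measurable controls.

For $r\ge4$, no lower Hölder class has this property. Below the threshold, a problem can have the same derivative array solutions and the same Jacobians on them as a linear-quadratic problem, and still have a different minimizer. No condition on these data alone can exclude this behavior. One has to assume more smoothness of the equation, more regularity of the solutions, or structure away from the solution set of the derivative array, for example in the sense of [4, 12, 18, 20].
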